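\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newcommand{\LTL}{\textsc{ltl}\xspace}
\newcommand{\LTLf}{\textsc{ltl}$_f$\xspace}
\newcommand{\LTLfp}{\textsc{ltl}$_f$+\xspace}
\newcommand{\Next}{\mathord{\bigcirc}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\Wuntil}{\mathbin{\mathcal{W}}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\Prop}{\mathit{Prop}}
\newcommand{\Env}{\mathsf{Env}}
\newcommand{\Task}{\mathsf{Task}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\ctl}{\mathsf{ctl}}
\newcommand{\hold}{\mathsf{h}}
\newcommand{\Go}{\mathit{Go}}
\newcommand{\Pat}{\mathcal{P}}

\begin{document}

\title{Translating \LTLf Reachability and Safety Properties into \LTL Formulas of Almost Optimal Length}
\author{Claude}
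\date{Autonomous unpublished manuscript}
\titlerunning{Translating \LTLf Reachability and Safety Properties into \LTL}
\institute{}
\maketitle

\begin{abstract}
An \LTLf formula $\varphi$ defines a reachability property $\exists\varphi$ (some prefix satisfies $\varphi$) and a safety property $\forall\varphi$ (every prefix does). We ask how long an \LTL formula for these properties has to be. If the syntax tree of $\varphi$, over negation, conjunction, next and until, has $n$ nodes, we construct a syntactically co-safe formula for $\exists\varphi$ and a syntactically safe formula for $\forall\varphi$, of length $2^{O(n\log^2 n)}$ and temporal depth $O(n\log n)$. No propositions are added and no subformulas are shared. The exponent and the depth are optimal up to the logarithmic factors. The best bound on the length that we know from the literature is five-fold exponential. Our bounds extend to all of \LTLfp. If bi-implication is a primitive connective of the input, the length is still at most $2^{n^{O(1)}}$.
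\end{abstract}

\section{Introduction}

Linear Temporal Logic on finite traces (\LTLf)~\cite{DV13} can describe infinite behaviours through their prefixes. Aminof et al.~\cite{ADDFRZ23} specify agent tasks and environments by means of
\[
\exists\varphi \ \text{ and } \ \forall\varphi, \qquad \text{where $\varphi$ is an \LTLf formula,}
\]
which say that some prefix, respectively every prefix, of an infinite trace satisfies $\varphi$. They recall that these are exactly the co-safety and safety properties of \LTL~\cite{MP90}. They also point out the lack of a general method for passing from combinations of such specifications to \LTL, and they solve their synthesis problems directly on automata.

In this paper, we ask what the equality of expressive power costs: \emph{how long is the shortest \LTL formula equivalent to $\exists\varphi$ or $\forall\varphi$?} The usual linear embedding of \LTLf into \LTL~\cite{DV13,DL26} does not answer this, since it marks the end of the prefix with a fresh proposition. Without the mark, all subformulas must agree on an endpoint that none of them can recognize.

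The known bounds are far apart. Every safety property of \LTL has a syntactically safe formula~\cite{CMP92}, but the translation through first-order logic of Cimatti et al.~\cite{CGGMT} is non-elementary. Boker, Lehtinen and Sickert~\cite{BLS22} translate counter-free deterministic automata into \LTL with doubly exponential depth and triply exponential length. Applied to the doubly exponential automaton for $\exists\varphi$, this gives five-fold exponential length, the best bound we know from the literature. On the other side, Bansal et al.~\cite{BLTVW23} show that $\forall\varphi$ may need doubly exponential nondeterministic B\"uchi automata, which excludes a polynomial translation. Related work compares \LTLf and the safety fragment with their pure-past counterparts~\cite{AGGMM25}. Weinhuber et al.~\cite{WPDV26} translate in the opposite direction, from \LTL into the prefix-quantified logic \LTLfp of~\cite{ADRV24}.

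We show that one exponential suffices, with an almost linear exponent. For $\varphi$ of length $n$ we obtain length $2^{O(n\log^2 n)}$ and temporal depth $O(n\log n)$, against lower bounds of $2^{\Omega(n)}$ and $\Omega(n)$. Lengths count the nodes of the syntax tree, both for the input and for the output. The output lies in the syntactic class that matches the prefix quantifier.

The idea is to cut a satisfying prefix into a few intervals, on each of which the finite-trace value of $\varphi$ is given by a fixed \LTL formula. Done naively, every until doubles the number of intervals. Two lemmas prevent this. The first says that, along any prefix, the value of a formula $\psi$ is described by at most $|\psi|$ successive simplifications of $\psi$. The second moves interval boundaries to positions where an until is decided, without creating new ones. As a result, an until adds a number of intervals proportional to the length of its \emph{shorter} operand.

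Some ingredients have precedents. Our patterns are close to the existential-universal formulas in Rabinovich's proof of Kamp's theorem~\cite{Rab14}. Using separate co-safe formulas for truth and for falsity comes from informative prefixes~\cite{KV01} and truncated paths~\cite{EFHLMV03}. Simplifying a formula according to a guessed set of subformulas is familiar from~\cite{EKS18}. The simple structure of an until with one known operand is exploited in parallel path checking~\cite{KF09}. The lower bounds are standard, and we include them for comparison only.

\section{Preliminaries}

\paragraph{Formulas.}
\LTLf formulas over a finite set $\Prop$ are given by
\[
\varphi ::= \true \mid p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \Next\varphi \mid \varphi\Until\varphi \qquad (p\in\Prop).
\]
We identify a formula with its syntax tree, so that distinct occurrences of a subformula are distinct \emph{nodes}. The \emph{length} $|\varphi|$ is the number of nodes. A node is \emph{temporal} if its operator is $\Next$ or $\Until$. The \emph{depth} of a formula is the maximal nesting of temporal operators. Disjunction, implication, weak next, release, $\Diamond\psi=\true\Until\psi$ and $\Box\psi=\neg\Diamond\neg\psi$ are abbreviations, whose expansion changes the length by a constant factor.

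\paragraph{Values on prefixes.}
Let $\pi=\pi_0\pi_1\cdots\in(2^{\Prop})^\omega$ and $i\le j$. We put $\val_\psi(i,j)=1$ if the finite trace $\pi_i\cdots\pi_j$ satisfies $\psi$, and $\val_\psi(i,j)=0$ otherwise, leaving $\pi$ implicit. In particular, $\val_{\Next\alpha}(i,j)$ is $\val_\alpha(i+1,j)$ if $i<j$, and $0$ if $i=j$. For $\psi=\alpha\Until\beta$, define the \emph{control}
\[
\ctl_\psi(i,j)=
\begin{cases}
1 & \text{if } \val_\beta(i,j)=1,\\
0 & \text{if } \val_\beta(i,j)=0 \text{ and } \val_\alpha(i,j)=0,\\
\hold \text{ (``hold'')} & \text{if } \val_\beta(i,j)=0 \text{ and } \val_\alpha(i,j)=1.
\end{cases}
\]
Position $i$ is \emph{decisive} if its control is not $\hold$. With the convention $\val_\psi(j+1,j)=0$, the semantics of until is
\begin{equation}\label{eq:until}
\val_\psi(i,j)=
\begin{cases}
\ctl_\psi(i,j) & \text{if $i$ is decisive,}\\
\val_\psi(i+1,j) & \text{otherwise.}
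\end{cases}
\end{equation}
A \emph{signal} is any function, such as $\val_\psi$ or $\ctl_\psi$, that maps $\pi$ and $i\le j$ to a value in a fixed finite set.

\paragraph{Prefix quantifiers.}
The trace $\pi$ satisfies $\exists\varphi$, $\forall\varphi$, $\forall\exists\varphi$ or $\exists\forall\varphi$ if $\val_\varphi(0,j)=1$ for, respectively, some, all, infinitely many or all but finitely many $j$. The logic \LTLfp consists of the Boolean combinations of such formulas~\cite{ADRV24}.

\paragraph{Fragments of \LTL.}
When we say that a formula \emph{holds at $i$}, we always mean the \LTL semantics on the infinite trace $\pi_i\pi_{i+1}\cdots$. Two formulas are \emph{exclusive} if their conjunction is unsatisfiable. The syntactically \emph{co-safe} formulas, denoted $\Sigma_1$, are built from literals, $\true$ and $\false$ by $\wedge,\vee,\Next,\Until$. The class $\Pi_2$ is the closure of $\Sigma_1$ under $\wedge,\vee,\Next$ and weak until $\Wuntil$. The syntactically \emph{safe} formulas $\Pi_1$ and the class $\Sigma_2$ consist of the negation normal forms of negated $\Sigma_1$ and $\Pi_2$ formulas, written with the dual operators. Rewriting all these operators by $\neg,\wedge,\Next,\Until$ multiplies the length of a formula of depth $d$ by $2^{O(d+1)}$, which affects none of our bounds.

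\section{Problem Description}

\begin{definition}[Translation problem]
Given an \LTLf formula $\varphi$ and a prefix quantifier $Q$, find an \LTL formula over the same propositions that is satisfied by exactly the infinite traces that satisfy $Q\varphi$.
\end{definition}

Our bounds depend on the \emph{weight} of $\varphi$, defined as
\[
w(\varphi)=|\varphi|+\sum_{\text{nodes }\alpha\Until\beta\text{ of }\varphi}\min(|\alpha|,|\beta|).
\]
If $|\varphi|=n$, then $w(\varphi)\le n+n\log_2 n$. Indeed, an until is more than twice as long as its shorter operand, so each node lies in the shorter operand of at most $\log_2 n$ untils. If every until has an operand of bounded length, then $w(\varphi)=O(n)$. This is the case when $\varphi$ uses only $\Next$, $\Diamond$ and $\Box$.

\begin{theorem}\label{thm:main}
Let $\varphi$ be an \LTLf formula of length $n$ and weight $w$. Then $\exists\varphi$, $\forall\varphi$, $\forall\exists\varphi$ and $\exists\forall\varphi$ are equivalent to formulas in $\Sigma_1$, $\Pi_1$, $\Pi_2$ and $\Sigma_2$, respectively, of length $2^{O(w\log w)}$ and depth $O(w)$. These formulas can be computed in time $2^{O(w\log w)}$. In particular, their length is $2^{O(n\log^2 n)}$ and their depth is $O(n\log n)$.
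\end{theorem}

We prove the theorem in Sections~\ref{sec:blocks}--\ref{sec:rec}. Table~\ref{tab} lists the resulting bounds, together with those of Sections~\ref{sec:bool} and~\ref{sec:lower}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
Input of length $n$ & Length & Depth & \\
\hline
any \LTLf formula & $2^{O(n\log^2 n)}$ & $O(n\log n)$ & Thm.~\ref{thm:main}\\
every until has a bounded operand & $2^{O(n\log n)}$ & $O(n)$ & Thm.~\ref{thm:main}\\
all binary connectives primitive & $2^{n^{O(1)}}$ & $n^{O(1)}$ & Thm.~\ref{thm:bool}\\
\hline
lower bounds, in all three cases & $2^{\Omega(n)}$ & $\Omega(n)$ & Prop.~\ref{prop:lower}\\
\hline
\end{tabular}
\medskip
\caption{Worst-case cost of translating $\exists\varphi$ and $\forall\varphi$ into \LTL.}
\label{tab}
\end{table}

\section{Building Blocks for the Translation}\label{sec:blocks}

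\paragraph{Modes.}
Let $S$ be a set of temporal nodes. Intuitively, in \emph{mode} $S$ the nodes in $S$ behave as at the last position of a trace, and the others ignore the end of the trace. For each node $\psi$ we define co-safe formulas $\psi^1_S$ and $\psi^0_S$, which assert that $\psi$ is true, respectively false, in this mode:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|l|l}
\psi & \ \psi^1_S & \ \psi^0_S\\ \hline
\true & \ \true & \ \false\\
p & \ p & \ \neg p\\
\neg\alpha & \ \alpha^0_S & \ \alpha^1_S\\
\alpha\wedge\beta & \ \alpha^1_S\wedge\beta^1_S & \ \alpha^0_S\vee\beta^0_S\\
\Next\alpha,\ \psi\notin S & \ \Next\alpha^1_S & \ \Next\alpha^0_S\\
\Next\alpha,\ \psi\in S & \ \false & \ \true\\
\alpha\Until\beta,\ \psi\notin S\ & \ \alpha^1_S\Until\beta^1_S\ & \ \beta^0_S\Until(\alpha^0_S\wedge\beta^0_S)\\
\alpha\Until\beta,\ \psi\in S & \ \beta^1_S & \ \beta^0_S
\end{array}
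\]
By induction, $\psi^1_S$ and $\psi^0_S$ are exclusive, have length $2^{O(|\psi|)}$ and depth at most $|\psi|$, and depend only on those elements of $S$ that are nodes of $\psi$.

\begin{lemma}[Modes]\label{lem:modes}
For all $\psi$, $\pi$ and $j$ there are sets $S_0\subseteq S_1\subseteq\dots\subseteq S_j$ of temporal nodes of $\psi$ such that, for every $i\le j$, the formula $\psi^b_{S_i}$ with $b=\val_\psi(i,j)$ holds at $i$. At most $|\psi|$ of these sets are distinct.
\end{lemma}

\begin{proof}
The last claim holds because $\psi$ has fewer than $|\psi|$ temporal nodes.

Call a node of $\psi$ \emph{positive} if it lies below an even number of negations in $\psi$, and \emph{negative} otherwise. By the table, adding a temporal node $\chi$ to $S$ strengthens $\chi^1_S$ and weakens $\chi^0_S$. All entries are monotone in their arguments, and only negation exchanges the superscripts. Hence adding a positive node strengthens $\psi^1_S$ and weakens $\psi^0_S$, and adding a negative node does the opposite.

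For $R\subseteq R'$, let $\langle R,R'\rangle_1$ be $R$ together with the negative nodes of $R'$, and let $\langle R,R'\rangle_0$ be $R$ together with the positive nodes of $R'$. It follows that
\begin{equation}\label{eq:dominate}
\text{if } R\subseteq T\subseteq R' \text{ and } S=\langle R,R'\rangle_b, \text{ then } \psi^b_T \text{ implies } \psi^b_S .
\end{equation}
When $\psi$ is an until, (\ref{eq:dominate}) also holds for its operands, since polarities in the operands are the same as in $\psi$.

We now use induction on $\psi$. For a leaf, take empty sets. Otherwise, let $T_i$ be the union of the $i$-th sets obtained for the operands. Distinct operands have no node in common, so $T_0\subseteq\dots\subseteq T_j$ works for each operand. For negation and conjunction take $S_i=T_i$. For $\psi=\Next\alpha$ take $S_i=T_{i+1}$ for $i<j$, and $S_j=T_j\cup\{\psi\}$.

Let $\psi=\alpha\Until\beta$. Divide $[0,j]$ into blocks by ending a block at each decisive position. On a block $[a,e]$ with $e$ decisive, $\psi$ has a constant value $b$ by~(\ref{eq:until}). Use the set $S=\langle T_a,T_e\rangle_b$ throughout this block.
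\begin{itemize}
\item If $b=1$, then $\alpha$ has value $1$ on $[a,e)$ and $\beta$ has value $1$ at $e$. By~(\ref{eq:dominate}), $\alpha^1_S$ holds on $[a,e)$ and $\beta^1_S$ holds at $e$.
\item If $b=0$, then $\beta$ has value $0$ on $[a,e]$ and $\alpha$ has value $0$ at $e$. By~(\ref{eq:dominate}), $\beta^0_S$ holds on $[a,e]$ and $\alpha^0_S$ holds at $e$.
\end{itemize}
As $\psi\notin S$, in both cases $\psi^b_S$ holds on the whole block. There may remain a final block without a decisive position. On it, both $\psi$ and $\beta$ have value $0$, and we take $S_i=T_i\cup\{\psi\}$. The resulting sequence is increasing because $T_a\subseteq\langle T_a,T_e\rangle_b\subseteq T_e$. \qed
\end{proof}

\paragraph{Patterns.}
Lemma~\ref{lem:modes} says that suitable modes exist, but it does not say how to check a guess of them. For this we use small automata whose transitions test \LTL formulas.

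A \emph{pattern} is a sequence of $m\ge1$ \emph{stages} $(L_k,E_k,O_k)$, $1\le k\le m$. Here $L_k$ is the \emph{loop guard}, $E_k$ is the \emph{exit guard}, and $O_k$ consists of one \emph{output} $O^d_k$ for each value $d$ of the signal under consideration. Guards and outputs are co-safe formulas. On a trace $\pi$, for $k\le m$, there is a \emph{step} from $(i,k)$ to $(i+1,k)$ if $L_k$ holds at $i$, and a step from $(i,k)$ to $(i+1,k+1)$ if $E_k$ holds at $i$. A \emph{run} is a possibly empty sequence of consecutive steps, and we write $\kappa(i)$ for its stage at position $i$. We say that $(i,k)$ \emph{leads to $j$} if there is a run from $(i,k)$ to $(j+1,m+1)$.

\begin{definition}
A pattern is \emph{sound} for a signal $x$ if, on every trace and for every $k\le m$, whenever $(i,k)$ leads to $j$ and $O^d_k$ holds at $i$, we have $x(i,j)=d$. A \emph{certificate} for $(\pi,j)$ is a run $\kappa$ on $\pi$ from $(0,1)$ to $(j+1,m+1)$ such that $O^{x(i,j)}_{\kappa(i)}$ holds at $i$ for every $i\le j$.
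\end{definition}

Note that soundness concerns runs that start in any stage and at any position. A certificate divides $[0,j]$ into $m$ non-empty intervals, one for each stage. We call the last positions of these intervals its \emph{breakpoints}.

\paragraph{Splitting.}
To \emph{split} stage $k$ is to replace it by the two stages $(L_k,L_k,O_k)$ and $(L_k,E_k,O_k)$. Every new run projects to an old one, so soundness is preserved. By splitting the appropriate stage, we can add any position of $[0,j]$ to the breakpoints of a given certificate.

\paragraph{Product.}
Let $\Pat$ and $\Pat'$ be sound for $x$ and $x'$, with $m$ and $m'$ stages, and let $f$ be a function of two values. An \emph{alignment} is a relative ordering of $m$ breakpoints of $\Pat$ and $m'$ breakpoints of $\Pat'$, in which ties between the two patterns are allowed and the two last breakpoints are tied. An alignment with $t$ ties prescribes how to split both patterns into $m+m'-t$ stages. After these splits, $\textsc{Product}_f(\Pat,\Pat')$ has as its $k$-th loop guard, exit guard and output for $d$ the formulas
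\[
L_k\wedge L'_k,\qquad E_k\wedge E'_k,\qquad \bigvee_{f(a,b)=d}\bigl(O^a_k\wedge O'^{\,b}_k\bigr).
\]
A run of the product is a run of both split patterns, so the product is sound for $f(x,x')$. If $\Pat$ and $\Pat'$ have certificates for $(\pi,j)$, then so does the product for the alignment of their breakpoints.

\paragraph{Shift.}
Let $\Pat$ be sound for $\val_\alpha$. The pattern $\textsc{Shift}(\Pat)$ is obtained by putting $\Next$ in front of every guard and output, and appending a stage with $L_{m+1}=O^1_{m+1}=\false$ and $E_{m+1}=O^0_{m+1}=\true$. Optionally, the first stage is then dropped.

In the new pattern, $(i,m+1)$ leads to $j$ only if $i=j$. For $k\le m$, the pair $(i,k)$ leads to $j$ only if $i<j$ and $(i+1,k)$ leads to $j$ in $\Pat$. Hence $\textsc{Shift}(\Pat)$ is sound for $\val_{\Next\alpha}$. A certificate $\kappa$ of $\Pat$ gives the certificate that is in stage $\kappa(i+1)$ at each $i\le j$, provided that we drop the first stage exactly when $\kappa(1)=2$.

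\paragraph{Labelling.}
Let $\psi$ be an until and let $\Pat$ be sound for $\ctl_\psi$. Give each stage a label $\ell_k\in\{\star,0,1\}$, and put $\ell_{m+1}=0$. For $b\in\{0,1\}$ and $k\le m+1$, let
\[
V^b_k=
\begin{cases}
O^{\hold}_k\Until O^b_k & \text{if } \ell_k=\star,\\
\true & \text{if } \ell_k=b,\\
\false & \text{if } \ell_k=1-b.
\end{cases}
\]
The $k$-th stage of $\textsc{Label}(\Pat)$ has the outputs $V^0_k,V^1_k$ and the following guards:
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|l|l}
 & \ \text{loop guard} & \ \text{exit guard}\\ \hline
\ell_k=\star\ & \ L_k & \ E_k\wedge(O^0_k\vee O^1_k)\\
\ell_k=b & \ L_k\wedge(O^b_k\vee O^{\hold}_k)\ & \ E_k\wedge\bigl(O^b_k\vee(O^{\hold}_k\wedge\Next V^b_{k+1})\bigr)
\end{array}
\]

\begin{lemma}[Labelling]\label{lem:label}
\textup{(i)} For every choice of labels, $\textsc{Label}(\Pat)$ is sound for $\val_\psi$.

\textup{(ii)} Suppose that, in a certificate of $\Pat$, each stage labelled $\star$ ends at a decisive position, and $\psi$ has value $b$ throughout each stage labelled $b$. Then the same run is a certificate of $\textsc{Label}(\Pat)$.
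\end{lemma}

\begin{proof}
(i) A new run $\kappa$ that ends in $(j+1,m+1)$ is also a run of $\Pat$. So whenever $O^d_{\kappa(i)}$ holds at a position $i\le j$ of the run, the control at $i$ is $d$. We show by downward induction on $i$ that if $V^b_{\kappa(i)}$ holds at $i$, then $\val_\psi(i,j)=b$. This is true for $i=j+1$. Let $i\le j$ and $k=\kappa(i)$.

Suppose $\ell_k=\star$, and let $e\ge i$ be the last position of the run in stage $k$. By the exit guard, $e$ is decisive, so $O^{\hold}_k$ fails at $e$. Hence the witness for $O^{\hold}_k\Until O^b_k$ lies in $[i,e]$. Its control is $b$, and the control is $\hold$ from $i$ up to just before it. So $\val_\psi(i,j)=b$.

Otherwise $\ell_k=b$. Whichever guard is used at $i$, either the control at $i$ is $b$, or it is $\hold$ and $V^b_{\kappa(i+1)}$ holds at $i+1$. We conclude by~(\ref{eq:until}) and the induction hypothesis.

(ii) In a stage labelled $\star$, the first decisive position at or after $i$ lies in the same stage. So the guards and the required output hold. In a stage labelled $b$, the required output is $\true$. By~(\ref{eq:until}), the control at each of its positions $i$ is $b$ or $\hold$, and in the second case $\val_\psi(i+1,j)=b$, so that $V^b_{\kappa(i+1)}$ holds at $i+1$. Thus the guards hold too. \qed
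\end{proof}

\paragraph{Retiming.}
We could meet the hypothesis of Lemma~\ref{lem:label}(ii) by splitting every stage at its last decisive position, but this may double the number of stages. The next operation moves the existing breakpoints instead.

Let $C,D$ be exclusive co-safe formulas. A \emph{$C$-position} is a position where $C$ holds, and $c(i)$ denotes the first $C$-position at or after $i$, if there is one. For stages $k\le l$ of a pattern $\Pat$, define
\[
\Go_{l,l}=(D\wedge L_l)\Until C,\qquad
\Go_{k,l}=(D\wedge L_k)\Until(D\wedge E_k\wedge\Next\Go_{k+1,l})\quad(k<l).
\]
Since $C$ and $D$ are exclusive, $\Go_{k,l}$ holds at $i$ iff $c(i)$ exists, $D$ holds on $[i,c(i))$, and $\Pat$ has a run from $(i,k)$ to $(c(i),l)$.

Let $k_0<\dots<k_r$ be stages, with $r\ge0$. The operation \textsc{Retime} deletes all other stages between $k_0$ and $k_r$, and replaces the following guards and outputs:
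\begin{align*}
\hat E_{k_t}&=C\wedge\bigl((L_{k_t}\wedge\Next\Go_{k_t,k_{t+1}})\vee(E_{k_t}\wedge\Next\Go_{k_t+1,k_{t+1}})\bigr) && (0\le t<r),\\
\hat E_{k_r}&=C\wedge E_{k_r},\\
\hat L_{k_t}&=D\vee(C\wedge L_{k_t}\wedge\Next\Go_{k_t,k_t}) && (1\le t\le r),\\
\hat O^d_{k_t}&=\bigvee_{k_{t-1}\le k\le k_t}(\Go_{k,k_t}\wedge O^d_k) && (1\le t\le r).
\end{align*}
Everything else is unchanged. We keep the old names of the surviving stages, so that $k_{t+1}$ is now the successor of $k_t$. Intuitively, in the stages $k_1,\dots,k_r$ the new pattern records the stage in which the old one will be at the next $C$-position.

\begin{lemma}[Retiming]\label{lem:retime}
\textup{(i)} If $\Pat$ is sound for $x$, then so is the retimed pattern, for every choice of exclusive $C,D$ and of $k_0,\dots,k_r$.

\textup{(ii)} Let $\kappa$ be a certificate of $\Pat$ for $(\pi,j)$, and let $J$ be a union of consecutive stage intervals on which $C\vee D$ holds everywhere. Suppose that $J$ contains a $C$-position, and that the last one is a breakpoint. Let $k_0<\dots<k_r$ be the stages in $J$ that contain a $C$-position. Then the retimed pattern has a certificate for $(\pi,j)$ in which $k_0,\dots,k_r$ end at $C$-positions of $J$, and all other surviving stages keep their intervals.
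\end{lemma}

\begin{proof}
(i) Let $K=\{k_1,\dots,k_r\}$, and let $\hat\kappa$ be a new run that ends in $(j+1,m+1)$. A stage in $K$ can be left only at a $C$-position. Therefore
\begin{equation}\label{eq:same}
\text{if } \hat\kappa(i)\in K, \text{ then } c(i)\le j \text{ exists and } \hat\kappa(c(i))=\hat\kappa(i).
\end{equation}
Call a position $i$ of the run \emph{anchored} if $\hat\kappa(i)\notin K$ or $i$ is a $C$-position. We claim that, for every anchored $i$, the pair $(i,\hat\kappa(i))$ leads to $j$ in $\Pat$. We use downward induction, the case $i=j+1$ being trivial.
\begin{itemize}
\item If $\hat\kappa(i+1)\notin K$, the guard used at $i$ is an unchanged one or $\hat E_{k_r}$. So the step at $i$ is a step of $\Pat$, and $i+1$ is anchored.
\item If $\hat\kappa(i+1)=k_t\in K$, the guard used at $i$ is $\hat E_{k_{t-1}}$ or $\hat L_{k_t}$. In the second case $i$ is a $C$-position, being anchored, so $D$ fails at $i$. In both cases the guard provides a step of $\Pat$ from $(i,\hat\kappa(i))$, followed by a run of $\Pat$ to $(c(i+1),k_t)$. The position $c(i+1)$ is anchored, and its new stage is $k_t$ by~(\ref{eq:same}).
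\end{itemize}
In either case the claim follows from the induction hypothesis.

Now suppose that the new output for $d$ of stage $\hat\kappa(i)$ holds at $i\le j$. If $\hat\kappa(i)\notin K$, this output is unchanged and $i$ is anchored, so $x(i,j)=d$. If $\hat\kappa(i)=k_t\in K$, there is a $k$ such that $O^d_k$ holds at $i$ and $\Pat$ has a run from $(i,k)$ to $(c(i),k_t)$. By~(\ref{eq:same}) and the claim, $(i,k)$ leads to $j$ in $\Pat$. Again $x(i,j)=d$.

(ii) Let $e_t$ be the last $C$-position in stage $k_t$. Put $\hat\kappa(i)=k_t$ for $e_{t-1}<i\le e_t$ and $1\le t\le r$, and $\hat\kappa(i)=\kappa(i)$ elsewhere. For $e_{t-1}<i\le e_t$ we have $k_{t-1}\le\kappa(i)\le k_t$ and $\kappa(c(i))=k_t$, and $D$ holds on $[i,c(i))$. Hence
\begin{equation}\label{eq:go}
\Go_{\kappa(i),k_t} \text{ holds at } i \qquad (e_{t-1}<i\le e_t).
\end{equation}
This gives the required outputs. Next, let $e_{t-1}<i<e_t$. Either $D$ holds at $i$, or $C$ does and then $\kappa(i)=\kappa(i+1)=k_t$. Using~(\ref{eq:go}) at $i+1$ in the second case, we see that $\hat L_{k_t}$ holds at $i$. For $t<r$, the step of $\kappa$ at $e_t$ and~(\ref{eq:go}) at $e_t+1$ show that $\hat E_{k_t}$ holds at $e_t$. Finally, $\hat E_{k_r}$ holds at $e_r$ because $e_r$ is a breakpoint of $\kappa$. All other steps are those of $\kappa$. \qed
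\end{proof}

\section{Reachability and Safety Properties}\label{sec:reach}

Algorithm~\ref{alg} builds a pattern for $\val_\psi$. It is nondeterministic, and the translation will be a disjunction over its executions.

Intuitively, at an until the algorithm guesses the successive modes of the shorter operand. Within one mode, a fixed \LTL formula recognizes the positions where this operand alone decides the until, and retiming moves the breakpoints to such positions. New breakpoints are needed only at the beginning and at the end of each mode.

\begin{algorithm}[ht]
\caption{$\textsc{Build}(\psi)$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE \LTLf formula $\psi$
\ENSURE a pattern that is sound for $\val_\psi$
\STATE \textbf{if} $\psi$ is a leaf \textbf{return} one stage, with guards $\true$ and outputs $\psi^0_\emptyset,\psi^1_\emptyset$
\STATE \textbf{if} $\psi=\neg\alpha$ \textbf{return} $\textsc{Build}(\alpha)$ with the outputs for $0$ and $1$ exchanged
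\STATE \textbf{if} $\psi=\Next\alpha$ \textbf{return} $\textsc{Shift}(\textsc{Build}(\alpha))$, guessing whether to drop the first stage
\STATE \textbf{if} $\psi=\alpha\wedge\beta$ \textbf{return} $\textsc{Product}_\wedge(\textsc{Build}(\alpha),\textsc{Build}(\beta))$, guessing the alignment
\STATE Now $\psi=\alpha\Until\beta$. Let $(\gamma,b)=(\alpha,0)$ if $|\alpha|\le|\beta|$, and $(\gamma,b)=(\beta,1)$ otherwise
\STATE $\Pat=\textsc{Product}_f(\textsc{Build}(\alpha),\textsc{Build}(\beta))$, guessing the alignment, where $f$ computes the control\label{l:prod}
\STATE Guess and perform at most $4|\gamma|$ splits on $\Pat$\label{l:split}
\STATE Guess $q\le|\gamma|$ disjoint ranges of consecutive stages, and sets $S^1\subseteq\dots\subseteq S^q$ of temporal nodes of $\gamma$\label{l:ranges}
\STATE For $u=1,\dots,q$: guess stages $k_0<\dots<k_r$ of the $u$-th range, including its two ends, and \textsc{Retime} $\Pat$ with $C=\gamma^{b}_{S^u}$ and $D=\gamma^{1-b}_{S^u}$\label{l:retime}
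\STATE Guess a sequence of labels consisting of at most $5|\gamma|$ constant stretches\label{l:label}
\RETURN $\textsc{Label}(\Pat)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:correct}
Every execution of $\textsc{Build}(\psi)$ returns a pattern that is sound for $\val_\psi$. For all $\pi$ and $j$, some execution returns a pattern that has a certificate for $(\pi,j)$.
\end{lemma}

\begin{proof}
All operations of Section~\ref{sec:blocks} give sound patterns, whatever is guessed. For the second claim, fix $\pi$ and $j$ and use induction on $\psi$. Leaves and negations are immediate, and next and conjunction were treated in Section~\ref{sec:blocks}. Let $\psi=\alpha\Until\beta$. After Line~\ref{l:prod} we may assume that $\Pat$ has a certificate for $(\pi,j)$.

Call $i\le j$ a \emph{cut} if $\val_\gamma(i,j)=b$. Every cut is decisive. At the other positions, the control is in $\{1,\hold\}$ if $\gamma=\alpha$, and in $\{0,\hold\}$ if $\gamma=\beta$. So, by~(\ref{eq:until}), the value of $\psi$ changes at most once inside any interval without cuts.

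Apply Lemma~\ref{lem:modes} to $\gamma$. It divides $[0,j]$ into at most $|\gamma|$ intervals, which we call \emph{sections}, on each of which the mode is constant. On a section with mode $S$, the formula $C=\gamma^b_S$ holds at the cuts and $D=\gamma^{1-b}_S$ holds at the other positions. By exclusiveness, the $C$-positions of the section are exactly its cuts. The \emph{head} of a section is the part before its first cut, and its \emph{tail} is the part after its last cut. A section without cuts consists only of a head.

In Line~\ref{l:split}, we make the following positions of each section into breakpoints, when they exist:
\begin{enumerate}
\item the last position of the section;
\item its last cut;
\item the position after which the value of $\psi$ changes inside the head;
\item the position after which the value of $\psi$ changes inside the tail.
\end{enumerate}
Now every section is a union of stage intervals, and every section with a cut satisfies the hypotheses of Lemma~\ref{lem:retime}(ii). In Lines~\ref{l:ranges} and~\ref{l:retime} we retime these sections as in that lemma. The retimings involve disjoint sets of stages, so they do not interfere.

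Afterwards, each stage either ends at a cut, or lies in a head or tail and has a constant value of $\psi$. We label stages of the first kind by $\star$, and the others by their value. Each section contributes at most five constant stretches of labels: two for the head, one of $\star$'s, and two for the tail. Lemma~\ref{lem:label}(ii) gives the required certificate. \qed
\end{proof}

\begin{lemma}\label{lem:size}
Let $w=w(\varphi)$. Then $\textsc{Build}(\varphi)$ has $2^{O(w\log w)}$ executions. Each returns a pattern with at most $4w$ stages, whose formulas have length $2^{O(w\log w)}$ and depth $O(w)$.
\end{lemma}

\begin{proof}
Let $n=|\varphi|\le w$.

\emph{Stages.} Fix an execution. Let $m_\psi$ be the number of stages returned at node $\psi$, and let $z_\psi$ be the number of ties in the alignment at $\psi$ plus the number of stages deleted by retiming at $\psi$. Put $g_\psi=1$ for leaves and next nodes, $g_\psi=4|\gamma|$ for an until with shorter operand $\gamma$, and $g_\psi=0$ otherwise. Then
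\[
m_\psi+z_\psi\ \le\ g_\psi+\sum_{\chi\text{ operand of }\psi} m_\chi .
\]
The numbers $g_\chi$ over the nodes $\chi$ of $\psi$ sum to at most $4w(\psi)$. Summing the inequality over subtrees therefore gives
\begin{equation}\label{eq:budget}
m_\psi\le 4w(\psi)\ \text{ for every node $\psi$},\qquad \sum_\psi z_\psi\le 4w .
\end{equation}
By the same count, no intermediate pattern has more than $4w$ stages.

\emph{Executions.} An alignment is determined by an ordering without ties, obtained by breaking each tie in favour of the left operand, together with the list of its ties. At a node with operands $\alpha$ and $\beta$, the number of orderings without ties is at most
\[
\frac{(4w(\alpha)+4w(\beta))!}{(4w(\alpha))!\,(4w(\beta))!}.
\]
The weight of a node is at least the sum of the weights of its operands. So, by induction, the product of these numbers over all binary nodes is at most $(4w)!$.

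Each tie and each deleted stage is specified by a node and an index of size $O(w)$. By~(\ref{eq:budget}), all of them together are specified by $O(w\log w)$ bits.

The remaining guesses are one bit for each next node and, at an until, the following: at most $4|\gamma|$ indices of split stages; the ends of at most $|\gamma|$ ranges; for each temporal node of $\gamma$, the first set $S^u$ that contains it, if any; and the ends and labels of at most $5|\gamma|$ stretches. These take $O(|\gamma|\log w)$ bits at each until, hence $O(w\log w)$ bits in total. So there are $(4w)!\cdot2^{O(w\log w)}=2^{O(w\log w)}$ executions.

\emph{Length.} At any one node, each stage takes part in at most one retiming. So every formula created at that node is assembled from $O(w^2)$ operators, formulas of the operands' patterns, and formulas $\gamma^0_S,\gamma^1_S$. The latter have length $2^{O(n)}$. Since $\varphi$ has height at most $n$, all lengths are $2^{O(n\log w)}$.

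\emph{Depth.} The formulas $\gamma^0_S,\gamma^1_S$ have depth at most $n$. Splits and products do not increase the depth, a shift adds $1$, and labelling adds at most $2$. The formula $\Go_{k,l}$ adds at most $2(l-k)+1$ to the maximal depth of its constituents, and at node $\psi$ it is used only with $l-k\le z_\psi+1$. So retiming at $\psi$ adds at most $2z_\psi+4$. By~(\ref{eq:budget}), all depths are at most $n+\sum_\psi(2z_\psi+6)=O(w)$. \qed
\end{proof}

For a pattern with $m$ stages, define
\[
A_{m+1}=\true,\qquad A_k=L_k\Until(E_k\wedge\Next A_{k+1})\quad(1\le k\le m).
\]
Thus $A_k$ holds at $i$ iff $(i,k)$ leads to some $j$. Let $\Phi_\varphi$ be the disjunction of the formulas $O^1_1\wedge A_1$ over all patterns returned by $\textsc{Build}(\varphi)$.

\begin{theorem}\label{thm:reach}
The co-safe formula $\Phi_\varphi$ is equivalent to $\exists\varphi$. The negation normal form of $\neg\Phi_{\neg\varphi}$ is a safe formula equivalent to $\forall\varphi$. Both satisfy the bounds of Theorem~\ref{thm:main}.
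\end{theorem}

\begin{proof}
If a disjunct holds at $0$, then $(0,1)$ leads to some $j$ and $O^1_1$ holds at $0$. By soundness, $\val_\varphi(0,j)=1$. Conversely, if $\val_\varphi(0,j)=1$, then by Lemma~\ref{lem:correct} some returned pattern has a certificate for $(\pi,j)$, and its disjunct holds at $0$.

Each guard occurs once in $A_1$, which adds at most $2m\le 8w$ to the depth. So the bounds on length and depth follow from Lemma~\ref{lem:size}, and the time bound follows by enumerating the executions. Finally, $\forall\varphi$ is the complement of $\exists\neg\varphi$, and $w(\neg\varphi)=w(\varphi)+1$. \qed
\end{proof}

\section{Recurrence and Persistence Properties}\label{sec:rec}

The same patterns handle the other two quantifiers. Intuitively, a run now stays in some stage forever, while it always remains possible to complete it. For a pattern with $m$ stages, define
\[
B_{m+1}=\false,\qquad B_k=(L_k\wedge A_k)\Wuntil(E_k\wedge\Next B_{k+1})\quad(1\le k\le m).
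\]
Let $\Psi_\varphi$ be the disjunction of the formulas $O^1_1\wedge B_1$ over all patterns returned by $\textsc{Build}(\varphi)$.

\begin{theorem}\label{thm:rec}
The $\Pi_2$ formula $\Psi_\varphi$ is equivalent to $\forall\exists\varphi$. The negation normal form of $\neg\Psi_{\neg\varphi}$ is a $\Sigma_2$ formula equivalent to $\exists\forall\varphi$. Both satisfy the bounds of Theorem~\ref{thm:main}.
\end{theorem}

\begin{proof}
Suppose that $O^1_1\wedge B_1$ holds at $0$. As $B_{m+1}=\false$, there is a run from $(0,1)$ to some $(i,k)$ with $k\le m$ such that $L_k\wedge A_k$ holds at every $i'\ge i$. For each such $i'$, extend the run to $(i',k)$ and complete it using $A_k$. This shows that $(0,1)$ leads to some $j\ge i'$. By soundness, $\val_\varphi(0,j)=1$ for infinitely many $j$.

Conversely, suppose that there are infinitely many such $j$. There are finitely many patterns, so one of them has certificates for infinitely many of these $j$, and its output $O^1_1$ holds at $0$. The initial parts of these certificates form an infinite, finitely branching tree. By K\"onig's lemma it has an infinite branch $\kappa$, which never reaches stage $m+1$. Every pair $(i,\kappa(i))$ lies on a certificate, so $A_{\kappa(i)}$ holds at $i$. Hence $B_1$ holds at $0$.

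The bounds and the dual statement follow as in Theorem~\ref{thm:reach}. \qed
\end{proof}

Theorems~\ref{thm:reach} and~\ref{thm:rec} prove Theorem~\ref{thm:main}. Translating each quantified component separately gives the following.

\begin{corollary}
Every \LTLfp formula of length $n$ is equivalent to a Boolean combination of $\Sigma_2$ and $\Pi_2$ formulas, of length $2^{O(n\log^2 n)}$ and depth $O(n\log n)$.
\end{corollary}

\section{Arbitrary Boolean Connectives}\label{sec:bool}

Expanding nested bi-implications duplicates subformulas, so a direct use of Theorem~\ref{thm:main} may cost a second exponential. The proof of Lemma~\ref{lem:modes} does not apply either, since a node below a bi-implication has no polarity. However, retiming alone keeps the number of stages polynomial.

\begin{theorem}\label{thm:bool}
Let $\varphi$ have length $n$ in the syntax of \LTLf extended with all binary Boolean connectives. Then $\exists\varphi$, $\forall\varphi$, $\forall\exists\varphi$ and $\exists\forall\varphi$ are equivalent to formulas in $\Sigma_1$, $\Pi_1$, $\Pi_2$ and $\Sigma_2$, respectively, of length $2^{n^{O(1)}}$ and depth $n^{O(1)}$.
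\end{theorem}

\begin{proof}
We modify Algorithm~\ref{alg}. Every binary Boolean connective is handled by a product. At an until, let $\Pat_\gamma$ be the pattern built for the shorter operand $\gamma$, and let $m_\gamma$ be its number of stages. In Lines~\ref{l:split}--\ref{l:label}, replace $|\gamma|$ by $m_\gamma$. For each range, guess a stage $k$ of $\Pat_\gamma$ instead of a mode, and use
\[
C=O^b_k\wedge A_k,\qquad D=O^{1-b}_k\wedge A_k,
\]
where all formulas are taken from $\Pat_\gamma$. These two formulas are exclusive: if both held at $i$, then $(i,k)$ would lead to some $j$, and by soundness $\val_\gamma(i,j)$ would be both $0$ and $1$.

Along a certificate of $\Pat_\gamma$, the formula $A_k$ holds throughout stage $k$. So, on the interval of that stage, $C$ holds at the cuts and $D$ holds at the other positions. The proof of Lemma~\ref{lem:correct} therefore applies with these intervals as sections.

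If $\delta$ is the other operand, the until gets at most $m_\delta+5m_\gamma$ stages. Since $|\gamma|\le|\delta|$, we have $|\delta|^3+5|\gamma|^3\le(|\delta|+|\gamma|)^3$. By induction, all patterns at a node $\psi$ have at most $|\psi|^3$ stages. So each node guesses polynomially many bits, multiplies the maximal length of a formula by a polynomial, and adds a polynomial to the maximal depth. We conclude as in Theorems~\ref{thm:reach} and~\ref{thm:rec}. \qed
\end{proof}

\section{Lower Bounds and Synthesis}\label{sec:lower}

The first bound below adapts a well-known argument of Etessami, Vardi and Wilke~\cite{EVW02}; see also~\cite{AGGMM25,BLTVW23}. The second is essentially due to Wolper~\cite{Wol83}.

\begin{proposition}\label{prop:lower}
For every $k\ge1$ there are \LTLf formulas $\varphi_k,\chi_k$ of length $O(k)$, with $\Next$ and $\Diamond$ as their only temporal operators, such that every \LTL formula for $\exists\varphi_k$ has length at least $2^k$, and every \LTL formula for $\exists\chi_k$ has depth at least $k$.
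\end{proposition}

\begin{proof}
Over $\Prop=\{p_1,\dots,p_k\}$, let
\[
\varphi_k=\Next\true\wedge\bigwedge_{r=1}^k\bigl(p_r\leftrightarrow\Diamond(p_r\wedge\neg\Next\true)\bigr).
\]
The bi-implications are not nested, so the length is $O(k)$ after expanding them. The property $\exists\varphi_k$ says that the first letter occurs again. Let $\Phi$ define it. For each non-empty set $Z$ of letters, choose an infinite trace $\pi^Z$ whose set of letters is $Z$. For a letter $a$, the truth of $\Phi$ on $a\pi^Z$ is determined by $a$ and by the set of subformulas of $\Phi$ that are true on $\pi^Z$. Since $a\pi^Z$ satisfies $\Phi$ iff $a\in Z$, this set determines $Z$. Hence $2^{|\Phi|}\ge2^{2^k}-1$, and so $|\Phi|\ge2^k$.

Let $\chi_k=\Next^k p_1$. By induction on formulas, an \LTL formula with fewer than $k$ nested next operators has the same value on $a^k\pi$ and $a^{k+1}\pi$, for every letter $a$ and trace $\pi$. But $\exists\chi_k$ separates $\emptyset^k\{p_1\}^\omega$ from $\emptyset^{k+1}\{p_1\}^\omega$. \qed
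\end{proof}

By negation, the same asymptotic bounds hold for safety properties.

We finally return to the setting of~\cite{ADDFRZ23}. There, $\Prop$ is partitioned between an agent and an environment, and each of $\Env$ and $\Task$ is a conjunction of at most one formula $\exists\varphi$ and at most one formula $\forall\varphi'$. An agent strategy \emph{enforces $\Task$ under $\Env$} if its play satisfies $\Task$ against every environment strategy all of whose plays satisfy $\Env$.

\begin{corollary}
Let $\Env$ and $\Task$ be as above, of total length $n$. Each can be replaced by a conjunction of a safe and a co-safe \LTL formula over $\Prop$, of length $2^{O(n\log^2 n)}$, without changing the set of agent strategies that enforce $\Task$ under $\Env$. Already when the environment specification is kept equal to $\true$, an \LTL task over $\Prop$ with the same enforcing strategies may need length $2^{\Omega(n)}$.
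\end{corollary}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:reach}, since enforcement depends only on the sets of traces involved. For the lower bound, take $\Task=\exists\varphi_k$ and give all propositions to the agent. Agent strategies are then just infinite traces. So a task with the same enforcing strategies is equivalent to $\exists\varphi_k$, and Proposition~\ref{prop:lower} applies. \qed
\end{proof}

This does not give a faster synthesis procedure than the direct algorithms of~\cite{ADDFRZ23}. It measures the price of stating the same problem in \LTL.

\section{Conclusion}

We have shown that writing $\exists\varphi$ or $\forall\varphi$ in \LTL costs one exponential in length, with an exponent between $\Omega(n)$ and $O(n\log^2 n)$, and that depth $O(n\log n)$ suffices at the same time. The upper bounds hold within the matching syntactic fragments, and they extend to \LTLfp. The construction uses the tree structure of $\varphi$, both in Lemma~\ref{lem:modes} and when it charges an until to its shorter operand. It therefore gives no such bounds in terms of the number of distinct subformulas of the input.

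We have not closed the logarithmic gaps. One logarithm in the exponent comes from the weight, and the other from recording the guesses, in particular the order of the breakpoints. We do not know whether length $2^{O(n)}$ is attainable, nor whether the exponent remains almost linear when bi-implication is primitive.

\end{document}
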